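# Limits of Weight Mixing for Conditional Maximum Entropy Models with Non-Euclidean Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture weight method trains $p$ conditional maximum entropy models on disjoint parts of a sample of size $n$ and averages their weights. We determine how far its guarantees extend beyond $L_2$ regularization. Error is the worst-case distance to the regularized population optimum, at a fixed, sufficiently small regularization parameter. Among strongly convex squared norms, only Euclidean ones let an unbounded number of machines keep the pooled rate $n^{-1/2}$. For weights measured in $\ell_q$ and features bounded in the dual norm, we find the exact order of the error under the best strongly convex regularizer of bounded range. In high dimension, the method supports order $n^{1/2}$ machines for $q=2$ and for $1<q\le 3/2$, but only $n^{2-q}$ for $3/2<q<2$. These lower bounds hold for binary logistic regression on two-point distributions. When many classes are allowed, no local bias correction improves the exponent $2-q$ in mean square.

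## 1 Introduction

Mann, McDonald, Mohri, Silberman and Walker [13] showed that averaging separately trained conditional maxent models can save most of the network cost of distributed training. Their stability and convergence bounds do not depend on the dimension. They mention regularization by other norms, but analyze only $L_2$.

This restriction looks easy to remove. Their proofs rest on strong convexity, and they carry over to any regularizer that is strongly convex for a norm and bounded on its unit ball [3, 8]. Those bounds, however, leave open whether the mixture converges faster than a single machine with $m=n/p$ points. That depends on the bias of the local weight vectors.

For objectives with bounded third derivatives in Euclidean space, Zhang, Duchi and Wainwright [18] showed that the bias is $O(1/m)$, so order $\sqrt n$ machines can be used; see also [15]. Shamir, Srebro and Zhang [16] built a loss for which averaging gains nothing, with a strong convexity parameter $\lambda=O(1/\sqrt m)$. For $L_1$ penalties, local debiasing is used to estimate a sparse unpenalized parameter [2, 11]. We know of no earlier lower bound that keeps $\lambda$ fixed and lets the learner design the regularizer.

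This paper proves such bounds, with matching upper bounds. We describe the setting (Section 2) and show that the bias is governed by the smoothness of the regularizer's conjugate (Section 3). We then find how much smoothness squared norms, $\ell_q$ spaces and group norms permit (Section 4).

Several ingredients have precedents. Hirano and Porter [5] showed that nondifferentiable functionals force asymptotic bias. Jiao et al. [6] analyzed plug-in bias through Bernstein polynomials. The exceptional role of even exponents appears in norm estimation [12] and in Kurzweil's theorem on smooth functions on $\ell_r$ [9]. Lemma 3 and the proof of Theorem 6 are quantitative, finite-dimensional versions of obstructions of Kurzweil's kind [4, Ch. V].

## 2 Weight Mixing with a General Regularizer

### 2.1 Optimization Problem

Let $\|\cdot\|$ be a norm on $\mathbb R^N$, with dual $\|\cdot\|_*$. A *problem* consists of a finite label set, a feature map with $\|\Phi(x,y)\|_*\le1$, and a distribution $D$ of examples $z=(x,y)$. The loss is
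$$L_z(w)=\log\sum_{y'}e^{w\cdot\Phi(x,y')}-w\cdot\Phi(x,y).$$

A regularizer $W$ is *admissible with range $A$* if it is closed, nonnegative and 1-strongly convex for $\|\cdot\|$, with $W(0)=0$ and $W\le A$ on the unit ball. The bound on the range excludes penalties that gain stability by forcing all weights toward zero. For a sample $S$ of size $m$, let
$$w_S=\operatorname*{argmin}_w\ \lambda W(w)+\frac1m\sum_{z\in S}L_z(w),\qquad w^\star=\operatorname*{argmin}_w\ \lambda W(w)+\mathrm E_D[L_z(w)].$$

Let $\Psi$ be the convex conjugate of $W$. By standard duality [8], $\nabla\Psi$ is 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. Also $\Psi\ge0$, $\nabla\Psi(0)=0$, and
$$\|\theta\|_*-A\le\Psi(\theta)\le\tfrac12\|\theta\|_*^2.\tag{1}$$
For convex differentiable $f$, a vector $w$ minimizes $\lambda W+f$ exactly when $w=\nabla\Psi(-\nabla f(w)/\lambda)$.

### 2.2 Mixture Weight Method

Given independent samples $S_1,\dots,S_p$ of $m$ i.i.d. points each, the method returns $w_\mu=\frac1p\sum_k w_{S_k}$. Its worst-case error and bias are
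$$\mathrm{Err}=\sup\mathrm E\|w_\mu-w^\star\|,\qquad b=\sup\|\mathrm E[w_{S_1}]-w^\star\|,$$
with suprema over all problems. We write $\mathrm{Err}_2$ and $b_2$ for the suprema over problems with two classes and a distribution supported on two examples. Jensen's inequality gives $\mathrm{Err}\ge b$ and $\mathrm{Err}_2\ge b_2$ for every $p$.

### 2.3 Comparison of Geometries

Several results assume that $\lambda>0$ satisfies
$$\lambda\le\frac1{20\rho_A^2},\qquad \rho_A=2A+3.\tag{2}$$
Table 1 summarizes our findings.

| Norm | Regularizer | Order of Err | Largest $p$ with error $O(n^{-1/2})$ |
|---|---|---|---|
| Euclidean | squared norm | $n^{-1/2}+m^{-1}$ | $n^{1/2}$ |
| Non-Euclidean | squared norm, if strongly convex | $m^{-1/2}$ | bounded |
| $\ell_q$, $3/2<q<2$ | best admissible | $n^{-1/2}+m^{-1/(2q-2)}$ | $n^{2-q}$ |
| $\ell_q$, $1<q\le3/2$ | best admissible | $n^{-1/2}+m^{-1}$ | $n^{1/2}$ |
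| Group norm | any admissible one with smaller range than $L_2$ | $m^{-1/2}$ | bounded |

Table 1: Orders of magnitude for fixed $A$ and $\lambda$ satisfying (2). The last three rows take the worst case over the dimension.

## 3 Theoretical Analysis

We begin with the known extension of the bounds of [13]. We then show that smoothness of $\nabla\Psi$ is sufficient for a small bias, and that it is also necessary.

**Lemma 1** (cf. [3, 8, 13]). *Let $W$ be admissible with range $A$. If $w,w'$ minimize $\lambda W+f$ and $\lambda W+\tilde f$, with $f,\tilde f$ convex and differentiable, then*
$$\lambda\|w-w'\|\le\|\nabla f(w')-\nabla\tilde f(w')\|_*.\tag{3}$$
*If $\xi$ is the mean of $m$ independent centered vectors of dual norm at most 4, then $\mathrm E\|\xi\|_*\le\sqrt{32A/m}$. Consequently, $\mathrm E\|w_S-w^\star\|\le\lambda^{-1}\sqrt{32A/m}$.*

*Proof.* Strong convexity of $W$ and monotonicity of $\nabla f$ give
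$$\lambda\|w-w'\|^2\le(\nabla\tilde f(w')-\nabla f(w))\cdot(w-w')\le(\nabla\tilde f(w')-\nabla f(w'))\cdot(w-w'),$$
which implies (3). Adding the summands of $\xi$ one at a time and using the smoothness of $\Psi$ gives $\mathrm E\Psi(\tau\xi)\le8\tau^2/m$. By (1), $\mathrm E\|\xi\|_*\le A/\tau+8\tau/m$, and we optimize over $\tau>0$. The last claim follows because $\|\nabla L_z\|_*\le2$. □

Thus pooled training always has error $O(n^{-1/2})$. By the triangle inequality, the mixture always has error $O(m^{-1/2})$.

**Theorem 1.** *Let $W$ be admissible with range $A$. Suppose that $\Psi$ is twice differentiable and that, for some $\beta\in(0,1]$,*
$$\|\nabla^2\Psi(\theta)-\nabla^2\Psi(\theta')\|\le M\|\theta-\theta'\|_*^\beta$$
*in operator norm on the dual ball of radius $2/\lambda$. Then, with $C$ depending only on $A$ and $\lambda$, every problem satisfies*
$$(\mathrm E\|w_\mu-w^\star\|^2)^{1/2}\le C\big(n^{-1/2}+m^{-1}+Mm^{-(1+\beta)/2}\big).$$

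The proof adapts the expansion of [18] to general norms and is given in Appendix A.

For the converse, fix a radius $\rho$, put $h=1/(2\sqrt m)$, and define
$$\omega(t)=\sup\big\{\|\nabla\Psi(\eta+v)+\nabla\Psi(\eta-v)-2\nabla\Psi(\eta)\| :\ \|v\|_*\le t,\ \|\eta\pm v\|_*\le\rho\big\}.$$
A second difference with step $jv$ is a sum of $j^2$ second differences with step $v$ on the same segment. Hence
$$\omega(t)\le4(t/s)^2\,\omega(s)\qquad\text{for }t\ge s.\tag{4}$$
Next, suppose $\|\theta\|_*+t\le\rho$ and let $G(u)=\nabla\Psi(\theta+u)-\nabla\Psi(\theta)$. Comparing both $G(u+v)+G(0)$ and $G(u)+G(v)$ with $2G(\frac{u+v}2)$ gives
$$\|G(u+v)-G(u)-G(v)\|\le2\omega(t)\qquad\text{if }\|u\|_*,\|v\|_*,\|u+v\|_*\le t.\tag{5}$$

We use a theorem of Totik [17] on the Bernstein operator $B_mg(\pi)=\sum_i\binom mi\pi^i(1-\pi)^{m-i}g(i/m)$. There is an absolute constant $C_0$ such that, for every $m$ and every continuous $g$ on $[0,1]$,
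$$|g(\pi+s)+g(\pi-s)-2g(\pi)|\le C_0\|B_mg-g\|_\infty$$
whenever $0\le s\le\sqrt{\pi(1-\pi)/m}$ and $\pi\pm s\in[0,1]$.

**Theorem 2.** *Let $W$ be admissible and $\lambda\rho\le1/4$. Then $\omega(h\rho)\le C_0b$. If also $\lambda\rho^2\le1/20$, then*
$$\omega(h\rho)\le2C_0b_2+\rho/m.$$

*Proof.* Take $K$ classes and two examples $z_0,z_1$ with distinct inputs. The correct label of $z_i$ has feature vector $a_i$, and all other labels have feature vector $0$. Let $w(\pi)$ be the population optimum when $z_1$ has probability $\pi$. If $\|a_i\|_*\le\varepsilon$, then $w(\cdot)$ is $(2\varepsilon/\lambda)$-Lipschitz by (3).

A sample with $i$ copies of $z_1$ returns $w(i/m)$, so $\mathrm E[w_S]=B_mw(\pi)$. Applying Totik's theorem to linear functionals of $w(\cdot)$ shows that
$$\Sigma=w(\tfrac12+h)+w(\tfrac12-h)-2w(\tfrac12)$$
has norm at most $C_0b$, and at most $C_0b_2$ if $K=2$. Fix $\eta,v$ as in the definition of $\omega(h\rho)$.

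*Many classes.* We have $\|w(\pi)\|\le1/\lambda$, and on that ball $\nabla L_{z_i}\to-a_i$ uniformly as $K\to\infty$. Therefore
$$w(\pi)\to\nabla\Psi\big(((1-\pi)a_0+\pi a_1)/\lambda\big)\quad\text{uniformly in }\pi.\tag{6}$$
Choose $a_1,a_0=\lambda(\eta\pm v/(2h))$, which have dual norm at most 1. Then $\Sigma$ tends to the second difference of $\nabla\Psi$ at $(\eta,v)$. This proves the first claim.

*Two classes.* Put $\varepsilon=4\lambda\rho\le1$ and $Z_i(w)=\big(\frac1{1+e^{w\cdot a_i}}-\frac12\big)a_i$. When $\|a_i\|_*\le\varepsilon$, the map $Z_i$ vanishes at $0$, and its first two derivatives are bounded by $\varepsilon^2/4$ and $\varepsilon^3/4$. The negative gradient of the expected loss is
$$V(\pi,w)=(1-\pi)\big(\tfrac12a_0+Z_0(w)\big)+\pi\big(\tfrac12a_1+Z_1(w)\big).$$
Let $w_\pm=\nabla\Psi(\eta\pm v)$, so that $\|w_\pm\|\le\rho$ and $\|w_+-w_-\|\le2h\rho$. We will choose the features so that
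$$V(\tfrac12\pm h,w_\pm)=\lambda(\eta\pm v).\tag{7}$$
Write $Z_\pm=\frac12(Z_0+Z_1)(w_\pm)\pm h(Z_1-Z_0)(w_\pm)$. Then $\|Z_\pm\|_*\le\varepsilon^2\rho/4$ and $\|Z_+-Z_-\|_*\le\frac32h\varepsilon^2\rho$. Equations (7) are equivalent to
$$a_1,a_0=2\lambda\eta-Z_+-Z_-\ \pm\ \frac{2\lambda v-Z_++Z_-}{2h}.$$
The right sides are continuous in $(a_0,a_1)$ and have dual norm at most $3\lambda\rho+\frac54\varepsilon^2\rho\le\varepsilon$. Brouwer's theorem gives a solution with $\|a_i\|_*\le\varepsilon$. By the optimality condition, $w(\frac12\pm h)=w_\pm$ for this solution.

Let $w_\circ=w(\frac12)=\nabla\Psi(V(\frac12,w_\circ)/\lambda)$. The Lipschitz bound gives $\|w_\pm-w_\circ\|\le8h\rho$. Using (7) and expanding $Z_0+Z_1$ at $w_\circ$,
$$
\begin{aligned}
2\|\lambda\eta-V(\tfrac12,w_\circ)\|_*&=\|Z_++Z_--(Z_0+Z_1)(w_\circ)\|_*\\
&\le\tfrac14\varepsilon^2\|\Sigma\|+16\varepsilon^3h^2\rho^2+\varepsilon^2h^2\rho.
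\end{aligned}
$$
Since $\varepsilon\rho\le1/5$ and $\varepsilon^2/\lambda\le4/5$, we obtain $2\|\nabla\Psi(\eta)-w_\circ\|\le\|\Sigma\|/5+\rho/m$. Hence $\|w_++w_--2\nabla\Psi(\eta)\|\le2C_0b_2+\rho/m$. □

Two error terms are present whatever the norm and the regularizer.

**Lemma 2.** *If $W$ is admissible with range $A$ and (2) holds, then $b_2\ge c/m$, with $c>0$ depending only on $\lambda$, and $\mathrm{Err}_2\ge1/(20\sqrt n)$.*

*Proof.* Choose $a,u$ with $\|a\|_*=\|u\|=a\cdot u=1$. Let $s(\pi)$ and $\tilde s(\pi)$ denote $a\cdot w(\pi)$ in the binary problems above, with $(a_0,a_1)=(-a,a)$ and $(0,a)$ respectively. Then $s(\frac12)=\tilde s(0)=0$ and $s(1)=\tilde s(1)$.

Put $s_0=s(\frac34)$. At $\pi=\frac34$ in the first problem, a score $s$ has expected loss $\log(1+e^{-s})+s/4\ge\log2-s/4$. The objective at $u$ is below $\log2-0.1$, so $s_0\ge0.4$. Also $s_0\le\log3$, since otherwise shrinking $w$ would lower the objective.

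Let $\pi'=(3-e^{s_0})/4\in[0,0.4]$. At score $s_0$, the first problem at $\frac34$ and the second at $\pi'$ have the same loss gradient. Therefore $\tilde s(\pi')=s_0$.

Suppose that $s$ and $\tilde s$ are both within $\kappa$ of their chords over $[0,1]$. Then $s(1)\le2s_0+3\kappa$, and so $s_0=\tilde s(\pi')\le0.4(2s_0+3\kappa)+\kappa$. This forces $\kappa>1/30$. Thus one of the two functions, minus its chord, is a function $g$ with $\|g\|_\infty>1/30$. The Lipschitz bound gives $|g(\pi)|\le(8/\lambda)\pi(1-\pi)$.

The operator $B_m$ is a positive contraction, fixes affine functions, and multiplies $\pi(1-\pi)$ by $1-1/m$. Hence, for every $j$,
$$\tfrac1{30}\le\|g-B_m^jg\|_\infty+\|B_m^jg\|_\infty\le jb_2+(2/\lambda)e^{-j/m}.$$
Taking $j=\lceil m\log(120/\lambda)\rceil$ proves the first claim.

For the second, divide $[\frac12,\frac34]$ into $\lceil\sqrt n\rceil$ equal intervals. Across one of them, $s$ changes by at least $0.2/\sqrt n$. The laws of $n$ examples at its endpoints have relative entropy at most $1/3$, and so total variation below $1/2$. Under one of these two laws, any estimator has expected error at least a quarter of that change. □

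## 4 Examples

### 4.1 Squared Norms

Measure the failure of the parallelogram law by
$$\nu=\sup_{\|u\|_*,\|v\|_*\le1}\big|\,\|u+v\|_*^2+\|u-v\|_*^2-2\|u\|_*^2-2\|v\|_*^2\,\big|.$$
By the Jordan–von Neumann theorem [7], $\nu=0$ exactly when the norm is Euclidean, that is, induced by an inner product.

**Theorem 3.** *Suppose that $W=\|\cdot\|^2/(2\alpha)$ is 1-strongly convex. If the norm is Euclidean, then $\mathrm{Err}=O(n^{-1/2}+m^{-1})$ for fixed $\alpha,\lambda$. Otherwise, for an absolute constant $c>0$ and all $\lambda,m,p$,*
$$\mathrm{Err}\ge\frac{c\,\alpha\nu}{\lambda\sqrt m},$$
*and $\mathrm{Err}_2\ge c\,\alpha\nu\min\{\lambda^{-1},\lambda^{-1/2}\}/\sqrt m$ whenever $m\ge(64/(\alpha\nu))^2$.*

*Proof.* The Euclidean case is Theorem 1 with $M=0$. In general, $G=\nabla\Psi$ is odd and satisfies $G(u)\cdot u=\alpha\|u\|_*^2$. Let $t\le\rho$ and $\|u\|_*,\|v\|_*\le t/2$. By (5), $G(u\pm v)$ is within $2\omega(t)$ of $G(u)\pm G(v)$. Pairing with $u\pm v$, adding, and taking the supremum gives $\alpha\nu t^2/4\le4t\omega(t)$. Thus
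$$\omega(h\rho)\ge\frac{\alpha\nu\rho}{32\sqrt m}.$$
Apply Theorem 2 with $\rho=1/(4\lambda)$, and then with $\rho=\min\{1/(4\lambda),(20\lambda)^{-1/2}\}$. □

For these non-Euclidean penalties, the single-machine rate $1/(\lambda\sqrt m)$ is therefore the worst-case rate of the mixture, however many machines are used.

### 4.2 The Best Regularizer for $\ell_q$

One might hope to repair this by choosing a different regularizer. Let the norm be $\ell_q$ with $1<q\le2$, so that the features are bounded in $\ell_r$ with $r=q/(q-1)$. The next lemma applies to all admissible regularizers, with no symmetry or separability assumed.

**Lemma 3.** *Suppose that $r>2$ is not an even integer, and let $J\ge2$ be an integer. There are $c,C>0$, depending only on $r,J,A$, with the following property. Let $W$ be admissible with range $A$, and let $CN^{-1/r}\le t\le1/4$. Then there are a coordinate $j$ and a point $\theta$ with $\|\theta\|_r\le\rho_A-\frac12$ such that, on $[-t,t]$, the function*
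$$s\mapsto\partial_j\Psi(\theta+se_j)$$
*is at uniform distance at least $ct^{r-1}$ from every polynomial of degree less than $J$.*

*Proof.* Let $L>1$ be a constant to be chosen. Define three magnitudes and three counts:
$$s_+=t,\quad s_0=t/L,\quad s_-=t/L^2,\qquad n_\pm=\lceil(4s_\pm)^{-r}\rceil,\quad n_0=\lceil((A+1)/s_0)^r\rceil.$$
For a suitable $C$, the condition on $t$ gives $n_-+n_0+n_+\le N$.

For a triple $i=(i_-,i_0,i_+)$ with $0\le i_a\le n_a$, let $\theta_i$ be a random vector with $i_a$ coordinates of magnitude $s_a$ for each $a$, and all other coordinates zero. Positions and signs are uniformly random. We always have $\|\theta_i\|_r\le\sqrt2(A+1)+1\le\rho_A-\frac12$. Moreover, $\|\theta_i\|_r\le1$ if $i_0=0$, and $\|\theta_i\|_r\ge A+1$ if $i_0=n_0$.

Let $F(i)=\mathrm E\Psi(\theta_i)$. By (1),
$$0\le F\le\rho_A^2/2,\qquad F(i)\le\tfrac12\ \text{ if }i_0=0,\qquad F(i)\ge1\ \text{ if }i_0=n_0.$$
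Now draw $i$ uniformly from $\prod_a\{0,\dots,n_a-1\}$, set $\theta=\theta_i$, and draw $j$ uniformly among the zero coordinates of $\theta$. The function
$$\psi(s)=\mathrm E\big[\tfrac12\Psi(\theta+se_j)+\tfrac12\Psi(\theta-se_j)-\Psi(\theta)\big]$$
is even and convex, with $\psi(0)=0$. Its value at $s_a$ is the average change in $F$ when $i_a$ increases by one. This average telescopes, giving
$$\psi(s_0)\ge\frac1{2n_0}\ge c_1s_0^r,\qquad\psi(s_\pm)\le\frac{\rho_A^2}{2n_\pm}\le C_1s_\pm^r,\tag{8}$$
where $c_1,C_1>0$ depend only on $r$ and $A$.

Suppose that the conclusion fails for $c=L^{-2r}$. Integrate the approximating polynomials from $0$, symmetrize, and average. This gives an even polynomial $P(s)=\sum_l\gamma_ls^l$ of degree at most $J$ with $|P-\psi|\le ct^r=s_-^r$ on $[-t,t]$.

Since $\psi$ is nonnegative and nondecreasing on $[0,t]$, (8) gives $|P|\le(C_1+1)s_\pm^r$ on $[-s_\pm,s_\pm]$. All norms on polynomials of degree at most $J$ are equivalent, so $|\gamma_l|s_\pm^l\le C_2s_\pm^r$, with $C_2$ independent of $L$. Use $s_-$ when $l<r$ and $s_+$ when $l>r$. Then
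$$c_1\le\frac{\psi(s_0)}{s_0^r}\le L^{-r}+C_2\sum_{l\le J,\ l\text{ even}}L^{-|l-r|}.$$
No even $l$ equals $r$, so this is false for large $L$. □

**Theorem 4.** *Fix $1<q\le2$, $A\ge r/2$ and $\lambda$ satisfying (2). Let*
$$\Lambda=\begin{cases}\min\{N^{1/r},\sqrt m\}^{3-r}&\text{if }3/2<q<2,\\1&\text{otherwise.}\end{cases}$$
*There are $c,C>0$, depending only on $q,A,\lambda$, such that for all $N,m,p$:*

1. *Every admissible $W$ with range $A$ has $\mathrm{Err}_2\ge c\,(n^{-1/2}+\Lambda/m)$.*
2. *One such $W$, depending only on $q$ and $N$, has root mean square error at most $C(n^{-1/2}+\Lambda/m)$ on every problem.*

*Proof. Lower bound.* By Lemma 2, it suffices to prove $b_2\ge c\Lambda/m$ when $2<r<3$ and $\Lambda$ exceeds a large constant. Take $\rho=\rho_A$.

A continuous function on an interval differs from its chord by no more than its largest second difference. To see this, center a second difference at the point of greatest deviation and extend it to the nearer endpoint. Lemma 3 with $J=2$ therefore gives $\omega(t)\ge ct^{r-1}$ for $t=\max\{CN^{-1/r},h\rho\}$. Here $t\le1/4$ because $\Lambda$ is large. By (4),
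$$\omega(h\rho)\ge c't^{r-3}/m\ge c''\Lambda/m.$$
Theorem 2 now gives $2C_0b_2\ge(c''\Lambda-\rho)/m$, as required.

*Upper bound.* Put $\tau=N^{-1/r}$ and $\varphi(s)=(s^2+\tau^2)^{r/2}$. Let $W$ be the conjugate of
$$\Psi(\theta)=\frac{U(\theta)^{2/r}-1}{2(r-1)},\qquad U(\theta)=\sum_j\varphi(\theta_j)\ge1.$$
We have $U^{2/r}=\|y\|_r^2$ with $y_j=(\theta_j^2+\tau^2)^{1/2}$, so $\Psi$ is convex. Its minimum is $\Psi(0)=0$. Since $\varphi''(\theta_j)\le r(r-1)y_j^{r-2}$, concavity of the power $2/r$ and Hölder's inequality give
$$v^\top\nabla^2\Psi\,v\le U^{2/r-1}\sum_jy_j^{r-2}v_j^2\le\|v\|_r^2.$$
Thus $W$ is 1-strongly convex. From $U^{2/r}\ge\|\theta\|_r^2$, its range is at most $\frac{r-1}2+\frac1{2(r-1)}\le\frac r2$.

For $r=2$, $\Psi$ is quadratic. For $r>2$, we work on the ball of radius $2/\lambda$, where $\|y\|_r\le1+2/\lambda$. We have $|\varphi^{(l)}(\theta_j)|\le Cy_j^{r-l}$ for $l\le3$. Hölder's inequality then bounds $U$, $\nabla U$ and $\nabla^2U$ independently of $N$, and also $\nabla^3U$ if $r\ge3$. For $2<r<3$ there are two estimates:

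- From $|\varphi'''|\le C\tau^{r-3}$ and $\|\cdot\|_3\le\|\cdot\|_r$, the Hessian of $U$ is $CN^{(3-r)/r}$-Lipschitz.
- From $|\varphi'''(s)|\le C|s|^{r-3}$, the function $\varphi''$ is $(r-2)$-Hölder. By Hölder's inequality, so is the Hessian of $U$, independently of $N$.

Since $U\ge1$, the chain rule transfers these estimates to $\Psi$. Theorem 1 applies with $(\beta,M)=(1,C)$ if $r=2$ or $r\ge3$. Otherwise it applies with both $(1,CN^{(3-r)/r})$ and $(r-2,C)$, and we take the better bound. □

For $3/2<q<2$ and $N\ge m^{r/2}$, the pooled rate is therefore attainable exactly when $p=O(m^{r-2})$, that is, $p=O(n^{2-q})$. This exponent tends to $0$ as $q$ approaches 2, although it equals $1/2$ at $q=2$. The constants are not uniform in $q$.

### 4.3 Local Bias Corrections

For smooth objectives, a subsampling correction on each machine reduces the bias [18]. No local procedure overcomes the obstruction of Lemma 3.

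**Theorem 5.** *In the $\ell_q$ setting, suppose that $r>2$ is not an even integer, that (2) holds, and that $\epsilon>0$. There are $c,C>0$, depending only on $r,A,\epsilon$, such that the following holds for $N\ge Cm^{r/2}p^\epsilon$ and every admissible $W$ with range $A$. Let $\hat w=\sum_kT_k(S_k)$, where the $T_k$ are arbitrary, independently randomized procedures that may depend on everything except $D$. Then, over problems with any number of classes,*
$$\sup\,(\mathrm E\|\hat w-w^\star\|^2)^{1/2}\ge c\,m^{-(r-1)/2}p^{-\epsilon}.$$

*Proof.* Call the supremum $\mathcal E$ and assume it is finite. Choose an integer $J\ge\max\{2,r/(2\epsilon)\}$, put $t=\frac14m^{-1/2}p^{-1/(2J)}$, and take $\theta,j$ from Lemma 3. Use the two-example problem with $a_1,a_0=\lambda(\theta\pm e_j/2)$. By (6), the $j$th coordinate of $w(\frac12+s)$ tends uniformly to $\partial_j\Psi(\theta+se_j)$ as $K\to\infty$.

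Let $X_k$ be the $j$th coordinate of $T_k(S_k)$, and let $I_i$ indicate that the $i$th example of $S_k$ is $z_1$. Differentiating the product measure gives
$$\frac{d^J}{d\pi^J}\mathrm E_\pi X_k=J!\sum_{|E|=J}\mathrm E_\pi\Big[X_k\prod_{i\in E}\frac{I_i-\pi}{\pi(1-\pi)}\Big],$$
where $E$ ranges over subsets of $\{1,\dots,m\}$. The products are centered and orthogonal, with variance $(\pi(1-\pi))^{-J}$. For $\pi\in[\frac14,\frac34]$, the Cauchy–Schwarz inequality bounds the absolute value of this derivative by $J!\,(6m)^{J/2}\sqrt{\operatorname{Var}_\pi X_k}$. By independence, $\sum_k\sqrt{\operatorname{Var}_\pi X_k}\le\sqrt p\,\mathcal E$.

On $|\pi-\frac12|\le t$, the function $\mathrm E_\pi\hat w_j$ is therefore within $(t\sqrt{6m})^J\sqrt p\,\mathcal E\le\mathcal E$ of its Taylor polynomial of degree $J-1$. It is also within $\mathcal E$ of $w_j(\pi)$. Letting $K\to\infty$, Lemma 3 gives $2\mathcal E\ge ct^{r-1}$. □

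For such $r$, in high dimension, no additive method keeps the pooled root mean square rate with $n^{2-q+\delta}$ machines, for any fixed $\delta>0$. For $3/2\le q<2$, the uncorrected mixture of Theorem 4 already has the best exponent.

### 4.4 Group Norms

In some geometries, the whole gain from averaging is lost as soon as the regularizer has a smaller range than $L_2$. Divide the coordinates into groups of size $d$, and let $\|w\|^2=\sum_g\|w_g\|_q^2$ with $1<q<2$. Put $A_0=d^{1-2/r}/2$.

The smallest 1-strongly convex multiple of $\|w\|_2^2$ is $A_0\|w\|_2^2$, which has range $A_0$. The penalty $\|w\|^2/(2(q-1))$ is also admissible [1], and its range does not grow with $d$.

**Theorem 6.** *Fix $q$ and $d$. For fixed $\lambda$, the regularizer $A_0\|w\|_2^2$ has $\mathrm{Err}=O(n^{-1/2}+m^{-1})$, whatever the number of groups. If instead $A<A_0$, (2) holds, and there are at least $m$ groups, then every admissible regularizer with range $A$ has*
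$$\mathrm{Err}_2\ge c/\sqrt m\qquad\text{for all }p,$$
*where $c>0$ depends only on $q,d,A,\lambda$.*

*Proof.* The first claim is Theorem 1 with $M=0$. For the second, Lemma 2 lets us assume that $m$ is large. Take $\rho=\rho_A$, $s=2A/\sqrt m$ and $t=sd^{1/r}\le3$.

Fix $\theta$ with $\|\theta\|_*\le2A$, and fix a group. Let $u_1,\dots,u_d$ be its coordinate vectors, multiplied by $s$ and by independent random signs. Their sum $u$ has dual norm $t$. For $\tau\in[0,1]$, (5) gives
$$\Big\|G(\tau u)-\sum_jG(\tau u_j)\Big\|\le2d\,\omega(t).$$
Pair with $u$ and take expectations. The cross terms vanish and $G(\tau u)\cdot u\le\tau t^2$, so
$$\sum_j\mathrm E[G(\tau u_j)\cdot u_j]\le\tau t^2+2dt\,\omega(t).$$
Integrating over $\tau$ and using $\mathrm E[u_j]=0$,
$$\frac1d\sum_j\mathrm E[\Psi(\theta+u_j)-\Psi(\theta)]\le\frac{s^2}{4A_0}+2t\omega(t).$$
Hence some signed coordinate step in this group raises $\Psi$ by at most the right side.

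Starting from $0$, take one such step in each of $m$ groups. The final point has dual norm $2A$, so (1) gives
$$A\le A^2/A_0+2mt\,\omega(t),\qquad\text{that is,}\qquad\omega(t)\ge\frac{1-A/A_0}{4d^{1/r}\sqrt m}.$$
Since $t\le2d^{1/r}h\rho$, inequality (4) and the monotonicity of $\omega$ give $\omega(h\rho)\ge c/\sqrt m$. Theorem 2 completes the proof. □

## 5 Conclusion

The stability of conditional maxent extends to every admissible regularizer, but the worst-case benefit of weight mixing does not. It vanishes for strongly convex non-Euclidean squared norms and, under group norms, for regularizers with smaller range than $L_2$. In $\ell_q$ with $3/2<q<2$, it is limited to order $n^{2-q}$ machines.

As in [13], these results concern the distance to the regularized optimum, and they make no claim about classification accuracy. We have not optimized the dependence on $\lambda$ in Theorem 4. We also leave open how many machines local corrections can support when $q<3/2$.

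## A Proof of Theorem 1

*Proof.* Constants depend only on $A$ and $\lambda$. Let $f_S$ and $f$ be the empirical and expected losses. Their second and third derivatives are averages of central moments of $\Phi$, so they have norm at most 1 and 8. Put
$$\delta=w_S-w^\star,\quad \xi=\nabla f_S(w^\star)-\nabla f(w^\star),\quad H=\nabla^2f(w^\star),\quad \zeta=\|\nabla^2f_S(w^\star)-H\|.$$
Lemma 1 gives $\|\delta\|\le\|\xi\|_*/\lambda$ and $\mathrm E\|\xi\|_*\le C/\sqrt m$.

To bound $\zeta$, write $\nabla^2L_z(w^\star)=\mathrm E[YY^\top\mid x]$. Here $Y=(\Phi(x,y)-\Phi(x,y'))/\sqrt2$, with $y,y'$ drawn independently from the model $w^\star$, so $\|Y\|_*\le\sqrt2$. Polarization, Jensen's inequality, symmetrization and the contraction principle [10, Theorem 4.12] give, for independent random signs $\sigma_i$,
$$\mathrm E\zeta\le2\,\mathrm E\sup_{\|u\|\le1}\Big|\frac1m\sum_i(u\cdot Y_i)^2-\mathrm E(u\cdot Y)^2\Big|\le C\,\mathrm E\Big\|\frac1m\sum_i\sigma_iY_i\Big\|_*\le\frac C{\sqrt m}.$$
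The last step is Lemma 1. Changing one example changes $\zeta$ and $\|\xi\|_*$ by $O(1/m)$. By McDiarmid's inequality [14], both therefore have fourth moment $O(m^{-2})$.

Let $\theta=-\nabla f_S(w_S)/\lambda$, $\theta^\star=-\nabla f(w^\star)/\lambda$ and $Q=\nabla^2\Psi(\theta^\star)$. Both points lie in the dual ball of radius $2/\lambda$, and $\lambda\|\theta-\theta^\star\|_*\le\|\xi\|_*+\|\delta\|$. Taylor expansion gives
$$
\begin{aligned}
\lambda(\theta^\star-\theta)&=\xi+H\delta+R_1,&\|R_1\|_*&\le\zeta\|\delta\|+4\|\delta\|^2,\\
\delta&=Q(\theta-\theta^\star)+R_2,&\|R_2\|&\le CM\|\xi\|_*^{1+\beta}.
\end{aligned}
$$
Hence $(I+QH/\lambda)\delta=-Q(\xi+R_1)/\lambda+R_2$.

The matrix $P=Q^{1/2}(\lambda I+Q^{1/2}HQ^{1/2})^{-1}Q^{1/2}$ satisfies $0\preceq P\preceq Q/\lambda$. By the Cauchy–Schwarz inequality for its quadratic form, $P$ has norm at most $1/\lambda$ from $\|\cdot\|_*$ to $\|\cdot\|$. Thus $(I+QH/\lambda)^{-1}=I-PH$ has norm at most $1+1/\lambda$.

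It follows that $\delta=T\xi+R$, where $T$ is a deterministic linear map of norm at most $C$ and
$$(\mathrm E\|R\|^2)^{1/2}\le C\big(m^{-1}+Mm^{-(1+\beta)/2}\big).$$
Average this identity over the machines. The average of their vectors $\xi$ is a mean of $n$ independent centered vectors. Its root mean square norm is $O(n^{-1/2})$, by Lemma 1 and McDiarmid's inequality. The triangle inequality bounds the averaged remainders and completes the proof. □
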